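# HubWalk: A Sharp Threshold for Sparse Multi-Draft Speculative Decoding

Claude

*Autonomous unpublished manuscript*

## Abstract

Multi-draft speculative decoding proposes $k$ candidates for the next token and accepts one as often as the target distribution permits. SpecHub keeps the verification problem small by drawing two drafts from a sparse distribution built around one hub token. If the hub has draft probability above $1/2$, SpecHub does at least as well as optimal transport with independent drafts (OTM), whatever the target. We determine how far this guarantee extends. For every fixed $k\ge2$, the threshold is $1/k$.

If a bounded number of tokens carry mass exceeding $1/k$ by a fixed margin, our scheme HubWalk is lossless and at least as good as OTM for every target. Its support size and running time are linear in the vocabulary size. If the hubs fall short of $1/k$ by a fixed margin and the other $n$ tokens are equally likely, every draft distribution with this guarantee has support $\Omega(n^k)$. For $k\ge3$ and top-token probability $1/k+\epsilon$, the best worst-case support size is $\Theta(\min\{n^2,(n/\epsilon)\log(2/\epsilon)\})$, which is $\Theta(n^2)$ at $\epsilon=0$. The results concern one decoding step, and their constants depend on $k$.

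## 1 Introduction

A large language model needs one forward pass per generated token. Speculative decoding (Leviathan et al., 2023; C. Chen et al., 2023) saves passes by letting a small draft model propose tokens that the target model checks in parallel. Multi-Draft Speculative Decoding (MDSD) proposes $k$ tokens for each position. When they are drawn independently, the best verifier solves an Optimal Transport problem with Membership cost (OTM; Z. Sun et al., 2023). Its linear program (LP) ranges over about $n^k$ draft tuples for a vocabulary of about $n$ tokens.

R. Sun et al. (2024) proposed shrinking this program by changing how the drafts are sampled. Their method, SpecHub, pairs the most likely draft token $a$ with one other token, so only linearly many pairs occur. Their Theorem 4 shows that this loses nothing against OTM when $a$ has draft probability above $1/2$. They regard that bound as far from tight, and their Appendix C.3 suggests looking for sparse schemes with more drafts and several hubs.

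The closest later work is greedy drafting (Hu et al., 2025), which fixes the top $k-1$ tokens and samples one more. On a long flat tail, it matches OTM for all targets only if the fixed tokens carry mass about $1-1/k$ or more. This requirement gets harder to meet as drafts are added.

In this paper, we show that the true requirement is $1/k$, which gets easier to meet. Our scheme, HubWalk, spends one draft on a hub and reads the other $k-1$ from a walk on an expander graph. Suppose a bounded number of hubs carry mass above $1/k$ by a fixed margin. Then HubWalk has linear support, runs in linear time and is never worse than OTM (Theorem 1).

We then prove that $1/k$ cannot be lowered. A fixed margin below it, with a flat tail, any scheme that is never worse than OTM uses a constant fraction of all $k$-sets of tail tokens. Any scheme of linear support loses a constant amount of acceptance probability on some target (Theorem 2). In particular, SpecHub's constant $1/2$ is optimal among all two-draft schemes of subquadratic support.

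Finally, we find the rate at which the support must grow near the threshold (Theorem 3). Table 1 summarizes the result.

| Top-token probability $\theta$ | $k=2$ | $k\ge3$ |
|---|---|---|
| $\theta>1/k$ | $\Theta(n)$, by SpecHub | $\Theta(n)$ |
| $\theta=1/k$ | $\Theta(n)$, by SpecHub | $\Theta(n^2)$ |
| $\theta<1/k$ | $\Theta(n^2)$ | $\Theta(n^k)$ |

*Table 1: Smallest support that matches OTM for every target, in the worst case over draft distributions. Here $k$ and $\theta\in(0,1)$ are fixed.*

## 2 Background and Related Work

**Multi-Draft Verification.** We study one decoding step, with vocabulary $\mathcal V$, draft distribution $q$ and target distribution $p$. Throughout, $k\ge2$ and $\ell=k-1$. A *design* $Q$ is a joint distribution of $k$ drafts. It may depend on $q$, but it is chosen before $p$ is known. Let $S$ be the set of drafted tokens. The *size* of $Q$ is the number of values $S$ can take.

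A verifier is *lossless* if its output has law $p$, and it *accepts* when the output lies in $S$. The best acceptance rate $\alpha^*(p,Q)$ is the value of the simplified LP of R. Sun et al. (2024):

$$
\max_{\pi\ge0}\ \sum_S\sum_{x\in S}\pi(S,x)\quad\text{subject to}\quad \sum_{x\in S}\pi(S,x)\le Q(S),\qquad \sum_{S\ni x}\pi(S,x)\le p(x). \tag{1}
$$

The size of $Q$ is thus the number of variables of this LP, up to a factor $k$. The OTM rate is $\alpha^*(p,q^{\otimes k})$.

**The Dual Formula.** Write $Q[H]=\Pr_Q(S\subseteq H)$. Hu et al. (2025) proved that every design satisfies

$$
\alpha^*(p,Q)=1-\max_{H\subseteq\mathcal V}\big(Q[H]-p(H)\big). \tag{2}
$$

**Expander Walks.** Call a regular undirected multigraph an *$\eta$-expander* if all eigenvalues of its transition matrix, other than the top one, have absolute value at most $\eta$. We use two known facts.

- For every perfect square $N$ there is an explicit $8$-regular $(5\sqrt2/8)$-expander on $N$ vertices (Hoory et al., 2006, Theorem 8.2). Its powers give $\eta$-expanders of degree $O_\eta(1)$, constructible in time $O_\eta(N)$.
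- On an $\eta$-expander, a random walk with $\ell$ vertices and a uniform start avoids a set of density $y$ with probability at most $(1-(1-\eta)y)^\ell$ (Alon et al., 1995).

## 3 Mathematical Formulation of Sparse Drafting

### 3.1 Comparing Designs on All Targets

Define the *loss* of a design by

$$
\operatorname{loss}(Q)=\max_p\big(\alpha^*(p,q^{\otimes k})-\alpha^*(p,Q)\big).
$$

We say that $Q$ *dominates OTM* if its loss is zero. Formula (2) removes the target from this definition.

**Lemma 1 (Subset Criterion).** *For any designs $Q$ and $R$,*

$$
\max_p\big(\alpha^*(p,R)-\alpha^*(p,Q)\big)=\max_H\big(Q[H]-R[H]\big),
$$

*and the left maximum is attained at a target with $\alpha^*(p,R)=1$. In particular, $Q$ dominates OTM if and only if $Q[H]\le q(H)^k$ for all $H$.*

*Proof.* The inequality "$\le$" follows from (2). For the converse, fix $H$ and draw from $R$. Output the first draft outside $H$, or the first draft if all lie in $H$. The law $p$ of this output has $\alpha^*(p,R)=1$ and $p(H)=R[H]$. By (2), $\alpha^*(p,Q)\le1-Q[H]+R[H]$. ∎

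The lemma also explains the choice of benchmark. Suppose $R$ always drafts $k$ distinct tokens, as in sampling without replacement. Then the inequalities $Q[H]\le R[H]$ for $|H|\le k$ force $S$ to have the same law under both designs. No sparser design can match such an $R$ on all targets.

### 3.2 Existing Sparse Designs

Greedy drafting fixes the top $k-1$ tokens, of total mass $1-\tau$, and adds one other token $x$ with probability $q(x)/\tau$. For $k=2$, its law on sets is that of SpecHub.

If $\tau\le1/k$, greedy drafting meets each set $T$ of non-fixed tokens with probability at least $kq(T)$. It then dominates OTM by Lemma 1. Conversely, suppose the non-fixed tokens are $n$ equally likely ones. Taking $H=\mathcal V\setminus\{x\}$ shows that domination requires $1/n\ge1-(1-\tau/n)^k$. This gives $\tau\le1/k+O_k(1/n)$.

## 4 HubWalk

Assume that the $b$ most likely tokens have total mass at least $1/k+\varepsilon$, where $\varepsilon>0$. Tokens with $q(x)=0$ are never drafted and matter only in the final residual draw. We exclude the trivial case where $q$ is a point mass.

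**Splitting the Draft Distribution.** The hub set $B$ consists of those top $b$ tokens with $q(z)\ge\varepsilon/(2b)$. Put

$$
\delta=\frac{kq(B)-1}{\ell},\qquad u=q(\cdot\mid B),\qquad v=\frac{kq-u}{\ell},\qquad \lambda=\frac{\varepsilon^2}{4b},\qquad \eta=\frac{\lambda^\ell}{5}.
$$

Since $q(B)\ge1/k+\varepsilon/2$, we have $\varepsilon/2\le\delta\le1$. The vector $v$ equals $\delta u$ on $B$ and $kq/\ell$ elsewhere. So $v$ is a distribution with $v\ge\delta q$, and $v(z)\ge\lambda$ for every hub $z$.

The dense design $R=u\otimes v^{\otimes\ell}$ dominates OTM, because the AM–GM inequality gives

$$
R[H]=u(H)\,v(H)^\ell\le\Big(\frac{u(H)+\ell v(H)}{k}\Big)^k=q(H)^k. \tag{3}
$$

This design sometimes wastes a draft by repeating the hub $z$ that it drew first. Replacing $v$ by $r_z=v(\cdot\mid\mathcal V\setminus\{z\})$ removes the waste. The gain pays for replacing independent draws by an expander walk.

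**Sampling.** Let $N$ be the smallest perfect square that is at least $|\mathcal V|/\eta$, and take an $\eta$-expander on $N$ vertices. For each hub $z$, label the vertices with tokens other than $z$, giving each such token $x$ at least $\lfloor(1-\eta)Nr_z(x)\rfloor+1$ vertices. These numbers sum to at most $N$.

List all walks with $\ell$ vertices, repeating each $\lceil1/\eta\rceil$ times. The list has $m$ *entries*, where $N/\eta\le m=O(|\mathcal V|)$. HubWalk draws $z\sim u$ and a uniform entry. It drafts $z$ and the $\ell$ labels on that walk.

**Verification.** Once $p$ is known, the verifier takes four steps.

1. Put $\tilde p=\min(p,kq)$. Give each hub its own class, and group the other tokens by $\lfloor\tilde p(x)/(\eta\lambda q(x))\rfloor$. There are $O(1)$ classes.
2. Solve the LP (1) for $R$ with tokens replaced by classes, using ordered tuples and capacities $\tilde p(C)$. The solution is a rule that sees only the classes of the drafts and accepts at most one position. Let $F_z(C)$ be the probability that it accepts class $C$, given first draft $z$. For $x\in C$, put $g_z(x)=F_z(C)\,\tilde p(x)/\tilde p(C)$, with $0/0=0$.
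3. For the sampled hub $z$, give each token $x\ne z$ exactly $c(x)=\lceil mg_z(x)\rceil$ entries containing it, with no entry given twice. Appendix A.2 shows how.
4. If the sampled entry was given to $x$, output $x$ with probability $mg_z(x)/c(x)$. If nothing was output, output $z$ with probability $g_z(z)/(1-\sum_{x\ne z}g_z(x))$. Failing that, sample from the normalized residual $p-\sum_{z'\in B}u(z')g_{z'}$.

**Analysis.** We count arithmetic operations, comparisons, floors and random draws at unit cost.

**Theorem 1 (Superiority over OTM above $1/k$).** *Fix $k\ge2$, $b\ge1$ and $\varepsilon>0$. Suppose the $b$ most likely tokens under $q$ have total mass at least $1/k+\varepsilon$. Then HubWalk has size $O_{k,b,\varepsilon}(|\mathcal V|)$. For every target $p$, it is lossless, runs in time $O_{k,b,\varepsilon}(|\mathcal V|)$, and accepts with probability at least $\alpha^*(p,q^{\otimes k})$.*

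*Proof.* See Appendix A. ∎

## 5 Limits of Sparse Sampling

### 5.1 Below the Threshold

Independent sampling drafts a rare token $x$ with probability about $kq(x)$, and a dominating design must do at least as well. If the rare tokens have total mass above $1-1/k$, they must sometimes fill all $k$ slots. By Lemma 1, each such set can have only tiny probability, so there must be many of them.

**Theorem 2 (No Sparse Design below $1/k$).** *Let $0<\gamma\le1$ and $n\ge4k^2/\gamma$. Suppose $q$ has $n$ equally likely tail tokens, and all other tokens together have mass $(1-\gamma)/k$. Then every design that dominates OTM has size greater than $\frac\gamma4(n/k)^k$. Moreover, if $n\le m\le\frac\gamma4(n/k)^k$, every design $Q$ of size at most $m$ has*

$$
\operatorname{loss}(Q)\ge\min\left\{\frac{\gamma^2}{16k^2},\ \frac12\Big(\frac{\gamma n}{4km}\Big)^{k/(k-1)}\right\}.
$$

*Proof.* See Appendix B.1. ∎

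The theorem covers all designs, whether or not they use hubs. For $m=O(n)$ and fixed $k,\gamma$, the loss stays bounded away from zero as $n$ grows. By Lemma 1, it occurs on a target for which OTM never rejects.

### 5.2 Near the Threshold

For $1/(n+1)\le\theta<1$, consider all $q$ on $n+1$ tokens whose largest probability is $\theta$. Let $s_k(n,\theta)$ be the least $m$ such that each of them has a dominating design of size at most $m$.

**Theorem 3 (Optimal Size).** *Let $n$ be sufficiently large in terms of $k$. The following hold with constants that depend only on $k$.*

*(a) Let $\theta\ge1/k$ and $\delta=(k\theta-1)/(k-1)$. Then $s_2(n,\theta)=\Theta(n)$, and for $k\ge3$,*

$$
s_k(n,\theta)=\Theta\Big(\min\Big\{n^2,\ \frac n\delta\log\frac2\delta\Big\}\Big),
$$

*where the minimum is $n^2$ at $\delta=0$.*

*(b) If $\theta\le1/k-4k/n$, then $s_k(n,\theta)=\Theta\big((1-k\theta)\,n^k\big)$.*

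*Proof.* See Appendix B for the lower bounds and Appendix C for the upper bounds. ∎

The quadratic cost at the threshold comes from collisions. At $\theta=1/k$, the tail needs essentially all of the $k-1$ non-hub slots. Two drafts may therefore land in the same small set only about as often as independent drafts would. This forces a constant fraction of all pairs to occur. With two drafts there is only one non-hub slot, so SpecHub does not face this obstacle.

## 6 Related Work

**Optimal Multi-Draft Verification.** Khisti et al. (2025) characterized when two independent drafts can be accepted with probability one. Hu et al. (2025) gave the general formula (2), of which Lemma 1 is a direct consequence. Thomas and Pal (2026) approximate the OTM verifier by convex minimization, at the price of a tunable deviation from the target. Z.-K. Chen et al. (2026) give an exact verifier that is optimal among sequential ones, a class that can fall strictly below OTM.

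**Design of Sampling.** The use of a sparse joint draft distribution, the hub, and the comparison with OTM on all targets are due to R. Sun et al. (2024). Hu et al. (2025) introduced greedy drafting, and Weng et al. (2026) extended its verifier to trees. We know of no earlier lower bound on the size of designs that dominate OTM.

**Combinatorial Tools.** Replacing independent samples by expander walks goes back to Ajtai et al. (1987). Our assignment step is an auction in the style of Bertsekas (1988), and the idea that expansion speeds up matching appears in Motwani (1994). Appendix B.2 uses a weighted form of the counting argument of Kővári, Sós and Turán (1954). Radhakrishnan and Ta-Shma (2000) used related arguments to bound dispersers.

## 7 Conclusion

For fixed $k$, SpecHub's combination of linear support, linear time and superiority over OTM extends to any bounded hub set whose mass exceeds $1/k$ by a fixed margin. A fixed margin below $1/k$, no choice of sampling keeps the guarantee while shrinking the LP by more than a constant factor in the worst case. For a single hub and $k\ge3$, a quadratic regime lies between the two.

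## Limitations

We report no experiments, and the constants in HubWalk are large. Some exponential dependence on $k$ is unavoidable (Appendix B.3). The lower bounds concern the size of the design, and hence of the LP (1). They do not rule out fast verifiers that handle a dense design implicitly. We do not determine the optimal size when $1/k-4k/n<\theta<1/k$, or when several hubs have total mass exactly $1/k$.

## A Properties of HubWalk

Fix a hub $z$. For a set $T$ of tokens other than $z$, let $\Gamma(T)$ be the set of entries containing a token of $T$.

### A.1 The Quotas Leave Slack

**Lemma 2.** *Every such $T$ satisfies $c(T)\le(1-\eta)|\Gamma(T)|$.*

*Proof.* Let $\psi(y)=1-(1-y)^\ell$. On $[0,1]$ this function is increasing and concave, with $\psi(0)=0$ and $\psi(y)\ge y$. Put $y=r_z(T)$.

We first bound the number of entries. The vertices labeled by $T$ have density at least $(1-\eta)y$. The walk bound and concavity give

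$$
|\Gamma(T)|/m\ge\psi\big((1-\eta)^2y\big)\ge(1-\eta)^2\psi(y). \tag{4}
$$

Every token labels a vertex, and the walk starts uniformly. Hence $|\Gamma(T)|/m\ge|T|/N$, which gives

$$
|T|\le\eta|\Gamma(T)|. \tag{5}
$$

Next we bound the demand. Run the class-level rule of Step 2 on drafts from $R$, conditioned on first draft $z$. Within each class, $v$ is proportional to $q$. So the rule accepts $x\in C$ with probability $\bar g(x)=F_z(C)q(x)/q(C)$. It accepts only drafted tokens, and therefore $\bar g(T)\le\psi(v(T))$.

The definition of the classes gives $\tilde p(x)/q(x)\le\tilde p(C)/q(C)+\eta\lambda$. The LP gives $u(z)F_z(C)\le\tilde p(C)$. Using $q\le v/\delta$ and $\delta u(z)=v(z)\ge\lambda$, we obtain

$$
g_z(x)\le\bar g(x)+\frac{\eta\lambda\,q(x)}{u(z)}\le\bar g(x)+\eta\,v(x).
$$

Thus $g_z(T)\le(1+\eta)\psi(v(T))$.

Finally, $v(T)\le(1-\lambda)y$, and

$$
\psi(y)-\psi((1-\lambda)y)=\sum_{j=1}^{\ell}\binom\ell j(\lambda y)^j(1-y)^{\ell-j}\ge\lambda^\ell\psi(y)=5\eta\,\psi(y).
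$$

Together with (4), this yields

$$
g_z(T)\le(1+\eta)(1-5\eta)\psi(y)\le(1-4\eta)\psi(y)\le(1-2\eta)|\Gamma(T)|/m.
$$

Since $c(T)\le mg_z(T)+|T|$, inequality (5) completes the proof. ∎

### A.2 Assignment in Linear Time

Give each entry price $0$, and give each token the list of entries containing it. While some token $x$ owns fewer than $c(x)$ entries, let it inspect the next entry of its list, cyclically. During its $j$-th pass through the list, $x$ takes an entry if the price is below $j$, and then sets the price to $j$. Any previous owner loses the entry.

**Lemma 3.** *This process fills all quotas after at most $\ell m/\eta$ inspections.*

*Proof.* At any moment, let $T_j$ be the set of tokens that have begun pass $j$. Tokens in $T_{j+1}$ have finished pass $j$, and prices never fall. So every entry of $\Gamma(T_{j+1})$ has price at least $j$, and its owner lies in $T_j$. No token exceeds its quota, so Lemma 2 gives

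$$
|\Gamma(T_{j+1})|\le c(T_j)\le(1-\eta)|\Gamma(T_j)|.
$$

Each entry lies on at most $\ell$ lists. The number of inspections so far is therefore at most $\sum_j\ell|\Gamma(T_j)|\le\ell m/\eta$. The process must stop, and it stops only when all quotas are filled. ∎

### A.3 Proof of Theorem 1

**Correctness.** We have $g_z(\mathcal V)=\sum_CF_z(C)\le1$, so the probabilities in Step 4 are valid. Given $z$, Step 4 outputs each token $x$ with probability exactly $g_z(x)$ before the residual draw. Put $g=\sum_zu(z)g_z$. The capacity constraints give $g\le\tilde p\le p$. The residual draw is reached with probability $1-g(\mathcal V)$ and contributes $p-g$. So the output has law $p$.

**Acceptance Rate.** The acceptance rate is at least $g(\mathcal V)$, which is the value of the class-level LP. Under $R$, a token $x$ is drafted with probability at most $u(x)+\ell v(x)=kq(x)$. An optimal token-level solution for $R$ therefore accepts $x$ with probability at most $\tilde p(x)$. Summing it over classes gives a feasible class-level solution of the same value. By (2) and (3),

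$$
g(\mathcal V)\ge\alpha^*(p,R)\ge\alpha^*(p,q^{\otimes k}).
$$

**Complexity.** The size is at most $bm=O(|\mathcal V|)$. The class-level LP has constant size. With a queue of unfilled tokens, each inspection takes constant time. Every other step makes a constant number of passes over the vocabulary, the graph or the list. ∎

## B Proofs of the Lower Bounds

Suppose $q$ has $n$ tail tokens, each of probability $\tau/n$. Let $T$ consist of $yn$ of them. Lemma 1, applied to the complement of $T$, gives

$$
\Pr(S\cap T\ne\emptyset)\ge1-(1-\tau y)^k-\operatorname{loss}(Q)\ge k\tau y-\tfrac12k^2y^2-\operatorname{loss}(Q). \tag{6}
$$

### B.1 Proof of Theorem 2

Here $k\tau=k-1+\gamma$. Let $Q$ have size at most $m$. We may assume $\operatorname{loss}(Q)\le\gamma^2/(16k^2)$.

Put $y=\lfloor\gamma n/(2k^2)\rfloor/n$, so that $\gamma/(4k^2)\le y\le\gamma/(2k^2)$. Let $X$ be the number of tail tokens in $S$. A uniformly random set of $yn$ tail tokens meets $S$ with probability at most $y\,\mathbb EX$. Averaging (6) gives

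$$
\mathbb EX\ge k-1+\gamma-\frac{k^2y}{2}-\frac{\operatorname{loss}(Q)}{y}\ge k-1+\frac\gamma2.
$$

Hence $S$ consists of $k$ tail tokens with probability at least $\gamma/2$.

Put

$$
J=\Big(\frac{\gamma(n/k)^k}{4m}\Big)^{1/(k-1)},\qquad j=\lfloor J\rfloor.
$$

The range of $m$ ensures $1\le J\le n\le m$. Let $H$ be the union of the $j$ most probable all-tail draft sets, or of all of them if there are fewer. Then

$$
Q[H]\ge\frac{\gamma j}{2m},\qquad q(H)^k\le\Big(\frac{kj}{n}\Big)^k\le\frac{\gamma j}{4m}.
$$

So $\operatorname{loss}(Q)\ge\gamma j/(4m)\ge\gamma J/(8m)$, which is the second term of the stated minimum. The size bound follows by taking $m=\frac\gamma4(n/k)^k$, which is at least $n$ because $n\ge4k^2/\gamma$. ∎

Taking one non-tail token and $\gamma=1-k\theta$ gives the lower bound in Theorem 3(b).

### B.2 The Lower Bound in Theorem 3(a)

Let $q$ have one token of probability $\theta$ and $n$ equally likely tail tokens. Then $k\tau=(1-\delta)\ell$. A dominating design must draft every token with positive probability, so its size is at least $n/k$. This settles $k=2$.

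Let $k\ge3$, $K=2^{14}k^k$ and $\Delta=\delta+1/n$. If $\Delta>(8K)^{-2}$ and $n$ is large, then $\delta$ is bounded below and the bound $n/k$ suffices. So assume $\Delta\le(8K)^{-2}$, and put

$$
t=\Big\lfloor\frac{\log(1/\Delta)}{2\log(8K)}\Big\rfloor\ge1,\qquad y=\max\{t/n,\Delta\},\qquad d=\frac{t}{Ky}=\frac1K\min\Big\{n,\frac t\Delta\Big\}.
$$

These parameters satisfy

$$
y\le t\Delta\le\sqrt\Delta\le(8K)^{-t}. \tag{7}
$$

We show that every dominating design has size greater than $dn$. This proves the claim. Indeed, if $\delta<1/n$ then $t/\Delta\ge n/2$, and otherwise $\delta\le\Delta\le2\delta$.

Suppose, for a contradiction, that $Q$ dominates OTM and has size at most $dn$.

**Step 1: A graph with few collisions.** Each set of $k$ tail tokens has probability at most $(k/n)^k$. Together these sets have probability at most $dn(k/n)^k\le1/n$. So the inclusion probabilities $w(x)=\Pr(x\in S)$ of the tail tokens sum to at most $\ell+1/n$.

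By (6), each $w(x)$ is at least

$$
w_0=\frac{(1-\delta)\ell}{n}-\frac{k^2}{2n^2}.
$$

It follows that $\sum_x(w(x)-w_0)\le k^2\Delta$. Call a tail token *good* if $w(x)\le w_0+8k^2\Delta/n$. At least $7n/8$ tokens are good, and each has $w(x)\le k/n$.

The expected number of good tokens in $S$ is at least $\frac78(\ell-k^2\Delta)\ge\frac34\ell$. This number never exceeds $\ell+1$. So it is at least two with probability at least $(\frac34\ell-1)/\ell\ge\frac14$.

From each draft set with at least two good tokens, choose one pair of them and add the probability of the set to that pair. The result is a weighted graph on the good tokens. It has at most $dn$ edges, total weight at least $1/4$, and weighted degrees at most $k/n$. For a set $T$ of $\rho n$ good tokens, (6) bounds the weight $e(T)$ of the edges inside $T$:

$$
e(T)\le\Pr(|S\cap T|\ge2)\le\sum_{x\in T}w(x)-\Pr(S\cap T\ne\emptyset)\le8k^2\Delta\rho+\tfrac12k^2\rho^2. \tag{8}
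$$

Delete the edges of weight below $\omega=1/(8dn)$. Weight at least $1/8$ remains, so the degrees still sum to at least $1/4$. Call a vertex *rich* if its degree is at least $1/(8n)$. The rich vertices have total degree at least $1/8$, so there are at least $n/(8k)$ of them.

**Step 2: Blocks of neighbors.** Let $A$ contain each good token independently with probability $y$. For each rich vertex $x$, we select at most $t$ disjoint blocks of its neighbors with two properties:

- $A$ meets all selected blocks with probability at least $y$.
- When it does, the edges from $x$ to $A$ have total weight at least $t\omega$.

If one edge at $x$ has weight at least $t\omega$, select its other endpoint as the only block.

Otherwise, sort the neighbors by decreasing edge weight. Cut them into blocks of $L=\lfloor d/(2t)\rfloor=\lfloor1/(2Ky)\rfloor$ vertices, the last possibly incomplete. The first block has weight below $Lt\omega\le1/(16n)$, so the later blocks have total weight at least $1/(16n)$.

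If there are at least $t$ full blocks, select the first $t$. One edge from each has total weight at least $t\omega$. If there are fewer, select all full blocks. Each edge of a full block has weight at least $1/L$ times the weight of the next block. So one edge from each has total weight at least $1/(16nL)\ge t\omega$.

By (7), $1/(4K)\le yL\le1/(2K)$. Thus $A$ meets a given full block with probability at least $yL/2\ge1/(8K)$. It meets all selected blocks with probability at least $(8K)^{-t}\ge y$.

**Step 3: A set with too many collisions.** Say that $A$ *serves* a rich vertex if it meets all of that vertex's selected blocks. Condition on this event and on the first member of $A$ in each block. Every other token then belongs to $A$ with probability at most $y$. The conditional mean of $|A|$ is at most $t+yn\le2yn$, so $|A|\le4yn$ with conditional probability at least $1/2$.

Summing over the rich vertices shows that some $A$ with $|A|\le4yn$ serves at least $yn/(16k)$ of them. Let $U$ consist of $\lceil yn/(16k)\rceil$ served vertices. Since $yn\ge1$, we have $|U|\le yn$. Each edge from $U$ to $A$ is counted at most twice in the following sum over $U$, so

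$$
e(A\cup U)\ge\frac{|U|\,t\omega}{2}\ge\frac{Ky^2}{256k}\ge64k^2y^2.
$$

But (8), with $\rho\le5y$ and $\Delta\le y$, gives $e(A\cup U)\le53k^2y^2$. This is a contradiction. ∎

### B.3 Dependence on the Number of Drafts

For the same $q$, let $Q$ be a dominating design of size $m$, and put $j=\lfloor\theta n/k^2\rfloor\le m$. The union $H$ of the $j$ most probable draft sets satisfies

$$
j/m\le Q[H]\le(\theta+kj/n)^k\le e\,\theta^k.
$$

Hence $m\ge\lfloor\theta n/k^2\rfloor/(e\theta^k)$. For fixed $\theta<1$, the coefficient of $n$ must grow exponentially in $k$.

## C Matching Constructions

### C.1 A Sparse Substitute for Independent Samples

**Lemma 4.** *Let $\ell\ge2$, $0<\beta<1$ and $0\le\delta\le1$, and let $N\ge\ell$ be prime. There is a random tuple $(I_1,\dots,I_\ell)\in\mathbb Z_N^\ell$ that takes $O_{\ell,\beta}(\min\{N^2,(N/\delta)\log(2/\delta)\})$ values and has the following property. For every $h:\mathbb Z_N\to[0,1]$ with mean $y$,*

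$$
\mathbb E\prod_j(1-h(I_j))\le(1-y)^\ell+3\ell^3\beta\,(y^2+\delta y).
$$

*Proof.* We construct a tuple with uniform coordinates such that, for all $h$ and all $i\ne j$,

$$
\mathbb E\prod_j(1-h(I_j))\le(1-y)^\ell+\beta^3, \tag{9}
$$

$$
\mathbb E\,h(I_i)h(I_j)\le y^2+8\beta(y^2+\delta y). \tag{10}
$$

For $y\ge\beta$, (9) implies the lemma. For $y<\beta$, it follows from (10) and the Bonferroni inequalities

$$
\prod_j(1-h_j)\le1-\sum_jh_j+\sum_{i<j}h_ih_j,\qquad(1-y)^\ell\ge1-\ell y+\tbinom\ell2y^2-\tbinom\ell3y^3.
$$

**Construction.** Let $U,U'$ be independent and uniform on $\mathbb Z_N$. Start from one of two templates: the *line* $(U+jU')_{j=1}^\ell$ or the *diagonal* $(U,\dots,U)$. Make $d$ copies. Apply an independent uniform permutation of $\mathbb Z_N$ to each coordinate of each copy, and take the uniform mixture of the copies. The coordinates are uniform, and the tuple takes at most $dN^2$ or $dN$ values respectively. We show that some choice of permutations works.

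**Property (9).** Fix sets $H_1,\dots,H_\ell\subseteq\mathbb Z_N$. As a function of the permutations, $\Pr(I_j\in H_j\text{ for all }j)$ has mean $\prod_j(|H_j|/N)$. A transposition in one permutation changes it by at most $2/(dN)$.

Reveal the $d\ell N$ permutation values one at a time. By Azuma's inequality, the function exceeds its mean by more than $\beta^3$ with probability at most $\exp(-\beta^6dN/(8\ell))$. For $d\ge16\ell^2/\beta^6$, a union bound over the $2^{\ell N}$ choices of sets gives failure probability below $1/4$.

To pass from sets to $h$, place each $c\in\mathbb Z_N$ in each $H_j$ independently with probability $1-h(c)$, and average. This gives (9) for either template.

**Property (10).** The line has pairwise independent coordinates, so it always satisfies (10). This proves the bound $O(N^2)$. That bound is enough when $\sigma:=\beta\delta$ is at most $1/N$.

Suppose $\sigma>1/N$, and use the diagonal. Require also $d\ge K\log(e/\sigma)/(\beta\sigma)$, where $K$ is large in terms of $\ell$. Both requirements are met by some $d=O_{\ell,\beta}(\log(2/\delta)/\delta)$. We claim that, with probability at least $3/4$, all $i\ne j$ and all sets $A,A'$ of equal size $t=\rho N\ge1$ satisfy

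$$
\Pr(I_i\in A,\ I_j\in A')\le(1+\beta)\rho^2+\sigma\rho. \tag{11}
$$

Let $X$ be $dN$ times the left side. It is a sum of $d$ independent hypergeometric variables, with total mean $\mu=dt\rho$. Hoeffding's (1963) comparison with sampling with replacement gives $\mathbb Ee^{sX}\le\exp(\mu(e^s-1))$. Inequality (11) fails when $X>(1+\beta)\mu+\sigma dt$. There are two cases.

- If $\rho\ge(\sigma/e)^2$, take $s=\beta$ and use $e^\beta-1\le\beta+\beta^2$. The failure probability is at most $e^{-\beta\sigma dt}\le(\sigma/e)^{Kt}\le(\rho/e)^{Kt/3}$.
- If $\rho<(\sigma/e)^2$, take $e^s=\sigma/\rho$. The failure probability is at most $(e\rho/\sigma)^{\sigma dt}\le\rho^{Kt/2}\le(\rho/e)^{Kt/3}$.

There are at most $(e/\rho)^{2t}$ pairs of sets of size $t$. The total failure probability is at most $\ell^2\sum_{t\ge1}e^{-(K/3-2)t}\le1/4$, as claimed. Fix permutations for which (9) and (11) both hold.

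Now consider the bilinear form $\mathbb E\,h(I_i)h'(I_j)$ on $[0,1]$-valued functions of mean $y$. Its maximum is attained at a pair of extreme points. An extreme point is supported on $\lceil yN\rceil$ elements and has entries at most $\min\{1,yN\}$.

If $yN<1$, then (11) with $t=1$ bounds the form by

$$
(yN)^2\Big(\frac{1+\beta}{N^2}+\frac\sigma N\Big)\le(1+\beta)y^2+\sigma y.
$$

If $yN\ge1$, then $\rho=\lceil yN\rceil/N$ satisfies $\rho\le2y$ and $\rho^2\le y^2+3y/N\le y^2+3\sigma y$. So (11) bounds the form by $(1+\beta)y^2+8\sigma y$. Both bounds imply (10). ∎

### C.2 The Upper Bound in Theorem 3(a)

For each $k\ge2$ there is a constant $\kappa\in(0,1]$ such that, for all $y,\delta\in[0,1]$,

$$
\Big(1-\frac{(1-\delta)\ell y}{k}\Big)^k\ge(1-y)^\ell+\kappa(y^2+\delta y). \tag{12}
$$

To see this, consider $\big[(1-\ell y/k)^k-(1-y)^\ell\big]/y^2$. It is positive on $(0,1]$ by the strict AM–GM inequality, and it tends to $\ell/(2k)$ as $y\to0$. So it has a positive lower bound. Also, the base $1-\ell y/k$ is at least $1/k$. Raising it by $\delta\ell y/k$ therefore raises its $k$-th power by at least $k^{1-k}\delta\ell y$. This proves (12).

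For $k=2$, SpecHub gives the upper bound by Section 3.2. Let $k\ge3$, let $a$ be the top token, and put $r=q(\cdot\mid\mathcal V\setminus\{a\})$. Choose a prime $N\in[n,2n]$. The alias method (Walker, 1977) writes $r$ as the uniform mixture of distributions $r_c$, $c\in\mathbb Z_N$, each supported on at most two tokens.

Apply Lemma 4 with $\beta=\kappa/(6\ell^3)$. Draft $a$, together with independent samples from $r_{I_1},\dots,r_{I_\ell}$. The size is at most $2^\ell$ times the number of tuples, which has the required order.

If $a\notin H$, then $Q[H]=0$. If $a\in H$, put $h(c)=r_c(\mathcal V\setminus H)$, which has mean $y=r(\mathcal V\setminus H)$. Since $1-\theta=(1-\delta)\ell/k$, Lemma 4 and (12) give

$$
Q[H]\le(1-y)^\ell+\frac\kappa2(y^2+\delta y)\le(1-(1-\theta)y)^k=q(H)^k.
$$

By Lemma 1, $Q$ dominates OTM. ∎

### C.3 The Upper Bound in Theorem 3(b)

Put $\gamma=1-k\theta\ge4k^2/n$ and $K=4k^2/\kappa$. If $\gamma>1/K$, independent sampling already has size $O(\gamma n^k)$. So assume $\gamma\le1/K$, and define $a,r,N,r_c,y$ as above.

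Let $Q_0$ be the design of Appendix C.2 built from $r$ with $\delta=0$. For $k=2$, let it be SpecHub. It always drafts $a$, and by (12),

$$
Q_0[H]\le(1-\ell y/k)^k-\kappa y^2/2\qquad\text{for }a\in H.
$$

Its size is $O(n)$ for $k=2$ and $O(n^2)$ otherwise. In both cases this is $O(\gamma n^k)$.

Next let $M=\lceil K\gamma N\rceil\le N$. Draw $(I_1,\dots,I_k)$ uniformly from the tuples in $\mathbb Z_N^k$ whose sum lies in a fixed set of $M$ residues. Let $Q_1$ draft independent samples from $r_{I_1},\dots,r_{I_k}$. Its size is at most $2^kMN^{k-1}=O(\gamma n^k)$. Each draft has law $r$, and $\gamma Q_1\le r^{\otimes k}/K$ pointwise on tuples.

We show that $Q=(1-\gamma)Q_0+\gamma Q_1$ dominates OTM. If $a\notin H$, then $(1-\theta)^k\ge1/4$ gives

$$
Q[H]\le r(H)^k/K\le(1-\theta)^kr(H)^k=q(H)^k.
$$

If $a\in H$, the Bonferroni inequality gives

$$
\gamma Q_1[H]\le\gamma(1-ky)+\frac{k^2y^2}{2K}\le\gamma(1-y)^k+\frac{\kappa y^2}{8}.
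$$

The points $\ell y/k$ and $y$, with weights $1-\gamma$ and $\gamma$, have mean $(1-\theta)y$ and variance at most $\gamma y^2/k^2$. The function $s\mapsto(1-s)^k$ has second derivative at most $k^2$ on $[0,1]$. Taylor's theorem therefore gives

$$
(1-\gamma)(1-\ell y/k)^k+\gamma(1-y)^k\le q(H)^k+\gamma y^2/2.
$$

Adding these bounds and using $\gamma\le\kappa/16$, we conclude that

$$
Q[H]\le q(H)^k+y^2\Big(\frac\gamma2+\frac\kappa8-\frac{(1-\gamma)\kappa}{2}\Big)\le q(H)^k.
$$

By Lemma 1, $Q$ dominates OTM. ∎
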